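# FUNCTION VALUES DO NOT IMPROVE THE OPTIMAL LINEAR RATE OF DETERMINISTIC CONVEX MINIMIZATION AS THE DIMENSION TENDS TO INFINITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider deterministic algorithms for minimizing a convex function on $\mathbf R^n$ which has Lipschitz constant $L$ and a minimum point in a given ball of radius $R$. The least number of evaluations guaranteeing the accuracy $\varepsilon LR$ is shown to be
$$(1+o(1))\,\frac{n}{\ln(1/\rho)}\,\ln\frac1{\varepsilon\sqrt n}\qquad\text{as } n\to\infty,\ \varepsilon\sqrt n\to0 .$$
Here $\rho$ is the optimal rate of volume reduction in a purely geometric cutting game. It satisfies $1/2\le\rho\le1-1/e$; its numerical value is not determined here. The formula is the same whether an evaluation returns a single subgradient and no function value, or the whole germ of the function. Thus the acceleration by function values known for $n=1$ disappears in the limit. In particular, in large dimensions the base $1/8$ of the classical lower bound $8^{-N/n}$ can be replaced by any number below $1/2$. When $\ln(1/\varepsilon)/\ln n\to\infty$, the same constant $\rho$ governs functions with Hölder continuous gradient and arbitrary convex domains.

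## 1. Introduction

The method of centers of gravity was proposed by Levin [10] and Newman [15] for the minimization of convex functions of $n$ variables. By Grünbaum's inequality [7] its error after $N$ steps is at most $\mathrm{const}\cdot(1-1/e)^{N/n}$. Nemirovski and Yudin [14] proved that, up to a factor independent of $N$, no method can guarantee an error below $8^{-N/n}$; see also [19, (3.12)].

The order of the number of steps needed for the accuracy $\varepsilon LR$ is now known for all $n$ and $\varepsilon$, even for randomized algorithms. It is $1+n\ln(1+n^{-1}\varepsilon^{-2})$; see Braun, Guzmán and Pokutta [2] and Obozov and Gasnikov [16]. The exact worst-case error is known when the dimension exceeds the number of steps [5]. In the range of linear convergence, however, these bounds leave a constant factor open. That factor stands in the exponent of the error, so they do not identify the rate of convergence.

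The gap is connected with the information used. The method of centers of gravity chooses its points from the directions of the subgradients alone. An arbitrary algorithm also knows the values of $f$, and convexity ties every new answer to all the earlier ones. Sonnevend [19, Section 5] showed that this matters. For $n=1$ he obtained the rate $9^{-1/3}$, which is better than the rate $1/2$ of bisection (see also [17]), and he proposed to carry this acceleration over to arbitrary $n$. How much, then, can the full use of values and convexity gain over the *best* method that merely cuts a set of localization?

We shall see that the gain tends to zero as $n\to\infty$. Let $\rho$ be the supremum, over all dimensions, of the optimal factor by which repeated cuts reduce volume. For every $\eta>0$, all sufficiently large $n$ and all $N\ge3n$, the least error that a deterministic $N$-step algorithm can guarantee lies between
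$$c(\eta)\,\frac{LR}{\sqrt n}\,(\rho-\eta)^{N/n}\qquad\text{and}\qquad C(\eta)\,\frac{LR}{\sqrt n}\,(\rho+\eta)^{N/n}.\tag{1.1}$$
The upper bound needs no function values. The lower bound, which is the main result of this paper, holds for every kind of local information. Even with only the classical estimates $1/2\le\rho\le1-1/e$, it reduces the ratio of the explicit upper and lower bounds for the number of steps from about $4.5$ to less than $1.52$.

In Section 2 we define the game, prove the upper bound and state the lower bound. Section 3 turns a long stretch of the game into a convex function whose slopes decrease quickly but whose values at the queried points stay above a fixed level. In Section 4 successive stretches are placed in new low-dimensional projections of $\mathbf R^n$. There the earlier points are almost invisible, so the slopes can start again from nearly their full size. Section 5 treats smooth functions and general domains.

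Several ingredients are taken from earlier work. Resisting answers built as a maximum of pieces with decreasing offsets go back to [14], and hiding later pieces in random directions to [12]. The second term in (4.9) below is an adaptive relative of the "wall function" of [3]. Gaussian weights on sets of localization are used, for another problem, in [4].

*Remark.* Only evaluations are counted; nothing is claimed about arithmetical work. The result concerns the optimal rate. It does not exclude that function values speed up a slower method, such as the ellipsoid method.

## 2. The cutting game and an error estimation for a method using no function values

By scaling we take $L=R=1$. Norms are Euclidean and $B^n$ is the unit ball. Let $F_n$ be the class of convex functions $f:\mathbf R^n\to\mathbf R$ with Lipschitz constant 1 which attain their minimum $f^*$ in $B^n$.

An $N$-step algorithm chooses $x_1,\dots,x_N\in\mathbf R^n$ and a result $x_{N+1}$. Each point is a deterministic function of the germs of $f$ at the preceding points. The germ at $x$ determines $f(x)$, $\partial f(x)$ and all derivatives that exist at $x$. Put
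$$\varepsilon_n(N):=\inf_{\text{algorithms}}\ \sup_{f\in F_n}\ \big(f(x_{N+1})-f^*\big).\tag{2.1}$$

The *cutting game* starts from a closed convex set $K\subset\mathbf R^d$. In each round the player names a point $x$, the opponent names a unit vector $u$, and $K$ is replaced by its intersection with $H(x,u):=\{z\mid\langle u,z-x\rangle\le0\}$. The player wants the final volume to be small. For compact $K$ the value of the $N$-round game is given by
$$w_0(K):=\operatorname{vol}K,\qquad w_{N+1}(K):=\inf_x\sup_u\,w_N\big(K\cap H(x,u)\big).\tag{2.2}$$
Each side has a strategy which achieves the value within a factor 2.

**Lemma 1.** *For each $d$ there is a number $\rho_d\in[1/2,\,1-1/e]$ such that, for all convex bodies $K\subset\mathbf R^d$ and all $N$,*
$$d^{-2d}\rho_d^N\le\frac{w_N(K)}{\operatorname{vol}K}\le d^{2d}\rho_d^N.\tag{2.3}$$

*Proof.* The function $w_N$ is monotone under inclusion and transforms like volume under affine maps. Let $v(N):=w_N(B^d)/\operatorname{vol}B^d$. By John's theorem $K$ lies between an ellipsoid and its $d$-fold dilation, so
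$$d^{-d}v(N)\le w_N(K)/\operatorname{vol}K\le d^dv(N).$$
Now $w_{N+M}$ is the value of the $N$-round game with final payoff $w_M$. Hence
$$d^{-d}v(N)v(M)\le v(N+M)\le d^dv(N)v(M).$$
By Fekete's lemma $\rho_d:=\lim v(N)^{1/N}$ exists, and $d^{-d}v(N)\le\rho_d^N\le d^dv(N)$. This gives (2.3). The opponent can always keep half of the volume. By naming the center of gravity the player leaves at most the fraction $1-1/e$, see [7]. □

We define
$$\rho:=\sup_d\rho_d\in[1/2,\,1-1/e].\tag{2.4}$$
The factors $d^{\pm2d}$ in (2.3) are too large for (1.1). They disappear from the upper bound if volume is replaced by a Gaussian measure.

**Lemma 2.** *Let $\gamma_k(N)$ be the value of the $N$-round game which starts from $\mathbf R^k$ and whose payoff is the standard Gaussian measure of the final set. Then $\gamma_k(N)\le\rho^N$.*

*Proof.* Fix $0<\delta<\gamma_k(N)$. We use Klartag's central limit theorem [9, Theorem 1.3]. If $d$ is large enough in terms of $k$ and $\delta$, then every convex body $K\subset\mathbf R^d$ admits a surjective affine map $A:\mathbf R^d\to\mathbf R^k$ with the following property: the image of the uniform distribution on $K$ differs from the standard Gaussian measure by at most $\delta$ on every Borel set.

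In the game on $K$, let the opponent answer $x$ with the preimage of a nearly optimal answer to $Ax$ in the Gaussian game. This shows that $w_N(K)\ge(\gamma_k(N)-\delta)\operatorname{vol}K$ for every $K\subset\mathbf R^d$. Iteration gives $\rho_d^N\ge\gamma_k(N)-\delta$. Now let $\delta\to0$. □

**Theorem 1.** *For every $\eta>0$ there is a constant $C(\eta)$ with the following property. Let $n\ge1$, $N\ge3n$ and $r:=C(\eta)\,n^{-1/2}(\rho+\eta)^{N/n}$. There is an $N$-step algorithm, using one arbitrary subgradient per step and no function values, such that*
$$f(x_{N+1})\le\max\{f(z)\mid\|z-x^*\|\le r\}\tag{2.5}$$
*for every convex $f:\mathbf R^n\to\mathbf R$ with a minimum point $x^*\in B^n$. In particular $\varepsilon_n(N)\le r$.*

*Proof.* We may assume that $\rho+\eta\le2/3$. Let $\mu_s$ be the centered Gaussian measure with covariance $s^2n^{-1}I$. The algorithm acts as the player in the game with payoff $\mu_1$. It takes $u_t:=g_t/\|g_t\|$, where $g_t\in\partial f(x_t)$, as the opponent's answer. If $g_t=0$, it returns $x_t$. By Lemma 2 it can ensure that the final set $K_N$ satisfies $\mu_1(K_N)\le2\rho^N$.

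Choose $b$ so that a standard normal variable lies in $[-b,b]$ with probability $\rho/(\rho+\eta)$. Let $x\in B^n$ and suppose that $r':=\min_t\langle u_t,x_t-x\rangle$ is positive. Then $K_N\supset x+S$, where
$$S:=\{y\mid|\langle u_t,y\rangle|\le r'\text{ for all }t\}.$$
Put $s:=\min\{1,r'\sqrt n/b\}$. Arguing as in [6], we have
$$\mu_1(x+S)\ge e^{-n/2}\mu_1(S)\ge e^{-n/2}s^n\mu_s(S)\ge e^{-n/2}s^n\Big(\frac{\rho}{\rho+\eta}\Big)^N .$$
The first step uses $S=-S$, and the second compares the two densities. The third is Šidák's inequality [18]: a centered Gaussian measure of an intersection of symmetric slabs is at least the product of the measures of the slabs.

It follows that $s\le2\sqrt e\,(\rho+\eta)^{N/n}\le2\sqrt e\,(2/3)^3<1$. Thus $r'\le r$ if we take $C(\eta):=2\sqrt e\,b$.

Consequently, at each $x\in B^n$ at least one of the affine functions $A_t(x):=\langle g_t,x_t-x\rangle-r\|g_t\|$ is nonpositive. By the minimax theorem some convex combination $\sum\alpha_tA_t$ is nonpositive on all of $B^n$. As with the accuracy certificates of [13], the algorithm returns $x_{N+1}:=\sum\alpha_tx_t$. The subgradient inequality gives $f(x_t)\le f(x^*+ru_t)+A_t(x^*)$. Averaging with the weights $\alpha_t$ proves (2.5). □

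The next two sections are devoted to the converse.

**Theorem 2.** *For every $\eta\in(0,1/2)$ there are $c(\eta)>0$ and $n_0(\eta)$ such that*
$$\varepsilon_n(N)\ge c(\eta)\,n^{-1/2}(\rho-\eta)^{N/n}\qquad\text{for all } n\ge n_0(\eta),\ N\ge0.\tag{2.6}$$

Solving the two estimations for $N$ and letting $\eta\to0$, we obtain the announced formula.

**Corollary.** *Let $n\to\infty$ and $\varepsilon\sqrt n\to0$, in any manner. The least number of steps with which a deterministic algorithm guarantees the error $\varepsilon$ on $F_n$ is*
$$(1+o(1))\,\frac{n}{\ln(1/\rho)}\,\ln\frac1{\varepsilon\sqrt n}.$$
*This holds both for algorithms which receive the germ of $f$ and for those which receive only a subgradient.*

## 3. A homogeneous resisting strategy in fixed dimension

Suppose that a new cut removes an earlier query point. By convexity, the new linear piece must then have a lower value or a smaller slope. In this section the whole loss is put on the slopes. To achieve this we add one dimension and let all cuts pass through the origin.

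A probability measure is called *isotropic* if it has mean zero and covariance $I$. By [11, Theorem 5.14], an isotropic log-concave density on $\mathbf R^k$ is at least $2^{-8k}$ on the ball of radius $1/9$ about the origin.

**Lemma 3.** *Let $k=d+1$. There is a constant $c_1=c_1(d)>0$ such that for every $Q\ge1$ there are a number $\Lambda=\Lambda(d,Q)$ and a rule with the following properties. The rule receives arbitrary points $y_1,\dots,y_Q\in\mathbf R^k$ one at a time. On receiving $y_t$ it produces a convex function $\psi_t$ with Lipschitz constant $\Lambda$ and $\psi_t(0)=0$. These functions satisfy*
$$\psi_t(y_t)\ge0,\qquad\psi_{t'}(y_t)\le\psi_t(y_t)\quad\text{for } t'>t,\tag{3.1}$$
*and, for every isotropic log-concave measure $\mu$ on $\mathbf R^k$,*
$$\mu\{y\mid\psi_t(y)\le-1,\ t=1,\dots,Q\}\ge c_1\rho_d^Q.\tag{3.2}$$

*Proof.* Write $y=(y^0,y')\in\mathbf R\times\mathbf R^d$. By Lemma 1 the opponent has a strategy in the $Q$-round game on $B^d$ whose final set $K_Q$ always has volume at least $\frac12d^{-2d}\rho_d^Q\operatorname{vol}B^d$. We use it to define linear forms $\ell_t$ of norm 1.

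If $y_t^0>0$, present $x:=y_t'/y_t^0$ to the opponent and obtain the answer $u$. Let $\ell_t(y)$ be the positive multiple of $\langle u,y'-y^0x\rangle$ which has norm 1. If $y_t^0\le0$, present $x:=0$, ignore the answer and put $\ell_t(y):=-y^0$. In both cases $\ell_t(y_t)\ge0$.

All the $\ell_t$ are nonpositive on the truncated cone
$$D:=\{(s,sx)\mid0\le s\le1/18,\ x\in K_Q\}.$$
This set lies in the ball of radius $1/9$. Its volume is $18^{-k}k^{-1}\operatorname{vol}K_Q$, which is at least $V:=c'(d)\rho_d^Q$ for some $c'(d)>0$.

The points of $D$ at which some $\ell_t$ exceeds $-2\theta$ occupy a volume of at most $2\theta Q\operatorname{vol}B^d$. Fix $\theta\in(0,1)$, depending only on $d$ and $Q$, so that this is at most $V/2$. Define
$$\psi_t(y):=S_t\big(\ell_t(y)+\theta\|y\|\big),\qquad S_t:=\theta^{-1}(2/\theta)^{Q-t},\qquad\Lambda:=2S_1.$$
For $t'>t$ we have $\psi_{t'}(y_t)\le2S_{t'}\|y_t\|\le\theta S_t\|y_t\|$. Also $\psi_t(y_t)\ge\theta S_t\|y_t\|$. This proves (3.1).

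On the remaining part of $D$ every $\psi_t$ is at most $-\theta S_t\le-1$. That part has volume at least $V/2$, so (3.2) holds with $c_1=2^{-8k-1}c'(d)$. □

The constant $c_1$ does not depend on $Q$, so its cost per step is negligible when $Q$ is large. The number $\Lambda$ is then very large. The construction below pays for it only once, rather than once in every $Q$ steps.

## 4. Construction of a worst function

Given $\eta$, choose $\delta\in(0,1/10)$ so small that the numbers
$$\kappa:=\ln\frac1\rho+2\delta,\qquad\kappa':=\frac{1+4\delta}{1-2\delta}\,\kappa+2\delta$$
satisfy $e^{-\kappa'}\ge\rho-\eta$. Note that $\kappa<1$. Choose $d$ with $\rho_d\ge\rho e^{-\delta}$, and then $Q$ so large that
$$c_1\rho_d^Q\ge2e^{-\kappa Q}.\tag{4.1}$$
This fixes $k$ and $\Lambda$. From now on $C$ and $c$ denote positive constants which depend only on these choices, and $n$ is large in terms of these choices. None of them depends on $N$.

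### The stages

The construction proceeds in stages $i=0,1,\dots$. At the start of stage $i$ we have a closed convex set $K_i\subset B^n$ of possible minimum points. We also have a nonnegative quadratic function $q_i$ with Hessian $\sigma_i^{-2}I$.

Put $Z_i:=\int_{K_i}e^{-q_i}$. Let $\mu_i$ be the probability measure with density $e^{-q_i}/Z_i$ on $K_i$, and let $m_i$ and $\Sigma_i$ be its mean and covariance. The Brascamp–Lieb inequality [1] gives $\Sigma_i\le\sigma_i^2I$.

We start with $K_0=B^n$ and $q_0(z)=n\|z\|^2$, so $\sigma_0^2=1/(2n)$. By Markov's inequality and by $q_i\ge0$, respectively,
$$Z_0\ge\tfrac12(2\pi\sigma_0^2)^{n/2},\qquad Z_i\le(2\pi\sigma_i^2)^{n/2}.\tag{4.2}$$

If $\operatorname{tr}\Sigma_i<\delta n\sigma_i^2$, stage $i$ is a *stabilization stage*. No query is answered, and we set
$$K_{i+1}:=K_i,\qquad q_{i+1}(z):=q_i(z)+\frac{\|z-m_i\|^2}{2n\sigma_i^2}.$$
Then $\sigma_{i+1}^{-2}=(1+1/n)\sigma_i^{-2}$. By Jensen's inequality $Z_{i+1}\ge e^{-\delta/2}Z_i$.

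Otherwise stage $i$ is an *answering stage*. The next $Q$ queries are answered, $q_{i+1}:=q_i$, and $K_i$ is replaced by a subset for which
$$Z_{i+1}\ge e^{-\kappa Q}Z_i.\tag{4.3}$$
We describe these stages below and prove (4.3) by induction. Thus, in treating stage $i$, we assume (4.3) for the earlier answering stages.

In both kinds of stage $d\mu_{j+1}/d\mu_j\le e^Q$. Hence, for a unit vector $u$,
$$\langle u,m_{j+1}-m_j\rangle^2\le\int\langle u,z-m_j\rangle^2\,d\mu_{j+1}\le e^Q\sigma_j^2.$$
So for all completed stages
$$\|m_{j+1}-m_j\|\le e^{Q/2}\sigma_j,\qquad e^{-1/(2n)}\sigma_j\le\sigma_{j+1}\le\sigma_j.\tag{4.4}$$

Put
$$\lambda:=e^{-\delta/n},\qquad h_i:=n^{1/5}\lambda^i\sigma_i,\qquad p:=\lceil n^{1/10}\rceil,\qquad a_i:=m_{p\lfloor i/p\rfloor}.$$
The reference point $a_i$ follows the mean but moves only once in $p$ stages. By (4.4),
$$\|m_i-a_i\|\le Cn^{1/10}\sigma_i,\qquad\|a_i-a_{i-1}\|\le Cn^{1/10}\sigma_i\le\lambda^{-i}h_i.\tag{4.5}$$

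### Lower bounds for the answers

A query far from the path of the points $a_i$ must receive a large value, since otherwise it would obstruct later pieces. To measure this distance we define
$$U_i:=\{g\mid\|g\|\le\lambda^i,\ |\langle g,a_j-a_{j-1}\rangle|\le n^{-2}h_j\ \text{ for }1\le j\le i\},$$
$$|y|_i:=\max_{g\in U_i}\langle g,y\rangle,\qquad M_i(z):=\max\{h_i,\ |z-a_i|_i-\delta h_i/2\}.\tag{4.6}$$
A point $z$ queried in stage $i$ will receive a value of at least $\lambda^iM_i(z)$, before a final normalization.

**Lemma 4.** *The following hold for all $z\in\mathbf R^n$.*

(a) *The sequence $\lambda^iM_i(z)$ is nonincreasing in $i$.*

(b) $\|z-a_s\|\le2n^2\lambda^{-s}M_s(z)$.

(c) *If a linear subspace $W$ contains $a_j-a_{j-1}$ for all $j\ge1$ with $s-n^{21/20}<j\le s$, then $\operatorname{dist}(z-a_s,W)\le2\lambda^{-s}M_s(z)$.*

*Proof.* Since $U_i\subset U_{i-1}$, we have $|z-a_i|_i\le|z-a_{i-1}|_{i-1}+n^{-2}h_i$. By (4.4), $0\le h_{i-1}-h_i\le h_{i-1}/n$. As $h_{i-1}\le M_{i-1}(z)$, it follows that
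$$M_i(z)\le\Big(1+\frac1{n^2}+\frac{\delta}{2n}\Big)M_{i-1}(z)\le\lambda^{-1}M_{i-1}(z).$$
This is (a).

For the other two statements note that $|z-a_s|_s\le2M_s(z)$. By (4.5), $U_s$ contains every vector of length $n^{-2}\lambda^s$, which gives (b).

It also contains every $g\perp W$ of length $\lambda^s$. Indeed, the constraints with $j>s-n^{21/20}$ hold by orthogonality. For the others (4.5) gives
$$|\langle g,a_j-a_{j-1}\rangle|\le\lambda^{s-j}h_j\le\exp(-\delta n^{1/20})\,h_j\le n^{-2}h_j.$$
This proves (c). □

### The choice of a projection

We now find a $k$-dimensional projection in which $\mu_i$ is isotropic, while every earlier query is close to the origin relative to the value it received.

**Lemma 5.** *At the start of an answering stage $i$ there is a linear map $P:\mathbf R^n\to\mathbf R^k$ with $P\Sigma_iP^T=I$ and $\|P\|\le C/\sigma_i$ such that, for every point $z$ queried in a stage $s<i$,*
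$$\lambda^ih_i\big(1+\Lambda\|P(z-m_i)\|\big)\le\lambda^sM_s(z).\tag{4.7}$$

*Proof.* Call $\Delta:=i-s$ the age of the query. Let $W$ be the span of

- the vector $m_i-a_i$,
- the vectors $a_j-a_{j-1}$ with $j\ge1$ and $i-2n^{21/20}<j\le i$,
- the vectors $z-m_i$ for the queries of age at most $n^{9/10}$.

Since $a_j=a_{j-1}$ unless $p$ divides $j$,
$$\dim W\le2+2n^{19/20}+Qn^{9/10}\le\delta n/2.$$
Let $\Pi$ be the orthogonal projector onto $W^\perp$. From $\operatorname{tr}\Sigma_i\ge\delta n\sigma_i^2$ and $\Sigma_i\le\sigma_i^2I$ we get $\operatorname{tr}(\Pi\Sigma_i\Pi)\ge\delta n\sigma_i^2/2$.

Let $\Gamma$ be a $k\times n$ matrix of independent centered normal variables of variance $1/n$, and put $P_0:=\Gamma\Pi$. The matrix $P_0\Sigma_iP_0^T$ has expectation $n^{-1}\operatorname{tr}(\Pi\Sigma_i\Pi)\,I$, and its entries have variance at most $2\sigma_i^4/n$. By Chebyshev's inequality, with probability at least $1-C/n$,
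$$P_0\Sigma_iP_0^T\ge\tfrac14\delta\sigma_i^2I\qquad\text{and}\qquad\|\Gamma\|^2\le2k.$$

For fixed $y\notin W$, the variable $n\|P_0y\|^2/\|\Pi y\|^2$ has the $\chi^2$ distribution with $k$ degrees of freedom. It exceeds $n^{1/10}$ with probability at most $2^{k/2}\exp(-n^{1/10}/4)$. We apply this to $y=z-m_i$ for the at most $Qn^{21/20}$ queries of age at most $n^{21/20}$.

Some $\Gamma$ therefore satisfies all these conditions simultaneously. For it, $P:=(P_0\Sigma_iP_0^T)^{-1/2}P_0$ has the first two required properties, and
$$\|P(z-m_i)\|\le Cn^{-9/20}\sigma_i^{-1}\operatorname{dist}(z-m_i,W)\qquad\text{if }\Delta\le n^{21/20}.\tag{4.8}$$
We verify (4.7) in three cases, using $h_i\le h_s\le M_s(z)$ in each.

*Case $\Delta\le n^{9/10}$.* Here $P(z-m_i)=0$, and (4.7) follows.

*Case $n^{9/10}<\Delta\le n^{21/20}$.* Here $m_i-a_s\in W$, and $W$ satisfies the hypothesis of Lemma 4(c). Thus $\operatorname{dist}(z-m_i,W)\le2\lambda^{-s}M_s(z)$. By (4.8) and the definition of $h_i$, the left side of (4.7) is at most
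$$\lambda^\Delta(1+Cn^{-1/4})\,\lambda^sM_s(z).$$
This suffices, since $\lambda^\Delta\le\exp(-\delta n^{-1/10})$.

*Case $\Delta>n^{21/20}$.* By (4.4) and (4.5),
$$\|a_s-m_i\|\le C\Delta\sigma_s\le C\Delta\lambda^{-s}M_s(z).$$
Together with Lemma 4(b) and $\|P\|\le C/\sigma_i$, this bounds the left side of (4.7) by
$$\lambda^\Delta\big(1+Cn^{1/5}(n^2+\Delta)\big)\lambda^sM_s(z)\le\lambda^\Delta\Delta^3\,\lambda^sM_s(z).$$
Since $\Delta/n\ge\Delta^{1/21}$, we have $\lambda^\Delta\le\exp(-\delta\Delta^{1/21})\le\Delta^{-3}$. □

### The answering stage

Fix $P$ as in Lemma 5 and start the rule of Lemma 3 anew. When a query $x_t$ arrives, pass $P(x_t-m_i)$ to the rule and call the resulting function $\psi_t$. Choose $g_t\in U_i$ with $\langle g_t,x_t-a_i\rangle=|x_t-a_i|_i$, and define
$$\varphi_t(z):=\lambda^i\max\Big\{h_i\big(1+\psi_t(P(z-m_i))\big),\ \ \langle g_t,z-a_i\rangle-\delta h_i/2\Big\}.\tag{4.9}$$
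These functions are convex. They have a Lipschitz constant $L_0=Cn^{1/5}$ common to all stages. After $Q$ queries, let $K_{i+1}$ be the set of points of $K_i$ at which the $Q$ new functions are nonpositive.

**Lemma 6.** *The inequality* (4.3) *holds. Moreover, if $x_t$ is queried in stage $i$, then*
$$\varphi_t(x_t)\ge\lambda^iM_i(x_t)\ge\lambda^ih_i,\qquad\varphi_{t'}(x_t)\le\varphi_t(x_t)\quad\text{for all }t'>t.\tag{4.10}$$

*Proof.* The image of $\mu_i$ under $z\mapsto P(z-m_i)$ is isotropic and log-concave. By (3.2) and (4.1), the first terms in (4.9) are all nonpositive on a set of $\mu_i$-measure at least $2e^{-\kappa Q}$. For the second terms, (4.5) gives
$$\int\langle g_t,z-a_i\rangle^2d\mu_i\le\lambda^{2i}\big(\sigma_i^2+\|m_i-a_i\|^2\big)\le Cn^{-1/5}h_i^2 .$$
By Markov's inequality each of these $Q$ terms is positive on a set of measure at most $Cn^{-1/5}$. Hence $Z_{i+1}/Z_i=\mu_i(K_{i+1})\ge e^{-\kappa Q}$ for large $n$. This proves (4.3) and completes the induction.

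The first part of (4.10) follows from (3.1) and the choice of $g_t$. For the second part, let $\varphi_{t'}$ be created in stage $i'\ge i$. Its second term at $x_t$ is at most $\lambda^{i'}M_{i'}(x_t)$, which is at most $\lambda^iM_i(x_t)$ by Lemma 4(a). If $i'=i$, its first term at $x_t$ does not exceed that of $\varphi_t$, by (3.1). If $i'>i$, its first term at $x_t$ is at most $\lambda^iM_i(x_t)$, by Lemma 5 and $\psi_{t'}(y)\le\Lambda\|y\|$. □

### The proof of Theorem 2

Treat the result $x_{N+1}$ as one more query, and complete the last stage with arbitrary points. Suppose that $J$ stabilization stages and $T$ answering stages have been carried out, so that $QT\le N+Q$. By (4.2), (4.3) and the bound for stabilization stages,
$$\tfrac12e^{-\delta J/2-\kappa QT}\le(1+1/n)^{-nJ/2}\le e^{-(1-\delta)J/2}.$$
Therefore
$$J\le\frac{2(\kappa QT+1)}{1-2\delta}.\tag{4.11}$$
In particular the stabilization stages cannot continue forever, and every query is answered. Furthermore $\sigma_i\ge\sigma_0e^{-J/(2n)}$ and $i\le J+T$ in every stage that occurs. With (4.11) this gives
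$$\lambda^ih_i=n^{1/5}\lambda^{2i}\sigma_i\ge n^{1/5}\sigma_0\exp\Big(-\frac{J/2+2\delta(J+T)}{n}\Big)\ge c\,n^{1/5}n^{-1/2}e^{-\kappa'N/n}.$$

We can thus fix in advance a number $\varepsilon=c\,n^{-1/2}(\rho-\eta)^{N/n}$ such that $\varphi_t(x_t)/L_0\ge2\varepsilon$ for all $t\le N+1$, whatever the queries are. Put $\tau:=\varepsilon/(N+1)$ and
$$f_t:=\max\Big\{0,\ \max_{1\le j\le t}\big(\varphi_j/L_0-j\tau\big)\Big\},\qquad f:=f_{N+1}.\tag{4.12}$$
The query $x_t$ is answered with the germ of $f_t$.

If $\|z-x_t\|\le\tau/2$ and $t'>t$, then (4.10) gives
$$\varphi_{t'}(z)/L_0-t'\tau\le\varphi_t(x_t)/L_0+\tau/2-(t+1)\tau\le\varphi_t(z)/L_0-t\tau .$$
Consequently, for all $t\le N+1$,
$$f=f_t\ \text{ on the ball }\|z-x_t\|\le\tau/2,\qquad f(x_t)\ge\varepsilon.\tag{4.13}$$
So all the answers are those of the single function $f$.

This function is convex, nonnegative and has Lipschitz constant 1. It vanishes on the last set $K_i\subset B^n$, which is nonempty because $Z_i>0$. Thus $f\in F_n$ and $f^*=0$, and the error of the algorithm is at least $\varepsilon$. □

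*Remark.* The function $\max\{f,\varepsilon/2\}$ also belongs to $F_n$ and has the same germs at all queried points. Hence (2.6), with $c(\eta)$ halved, also bounds the remaining uncertainty in the *value* $f^*$, which is the quantity studied in [19].

## 5. Smooth functions and arbitrary domains

The constant $\rho$ is not special to the class $F_n$. In this section algorithms and least errors are understood as in (2.1). We fix $\eta\in(0,1/2)$, and the constants $c$, $C$, $n_0$ depend only on $\eta$.

**Theorem 3.** *Let $0<\nu\le1$. Consider the differentiable convex functions on $\mathbf R^n$ which have a minimum point in $B^n$ and satisfy $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|^\nu$. For $n\ge n_0$ and $N\ge3n$, the least error of a deterministic $N$-step algorithm on this class lies between*
$$c\,n^{-2}(\rho-\eta)^{(1+\nu)N/n}\qquad\text{and}\qquad C(\rho+\eta)^{(1+\nu)N/n}.$$
*The upper bound is achieved without function values.*

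*Proof.* On this class $f(z)-f^*\le\|z-x^*\|^{1+\nu}$, so the upper bound follows from (2.5).

For the lower bound we smooth by infimal convolution, as in [8]. Carry out the construction of Section 4 with $\eta/2$ in place of $\eta$. Put $r:=\tau/4$. For a convex function $\phi$ with Lipschitz constant 1 let
$$\tilde\phi(z):=\min_y\Big\{\phi(y)+\frac{\|y-z\|^2}{2r}\Big\}.$$
The minimum is attained within distance $r$ of $z$, and $\phi-r/2\le\tilde\phi\le\phi$. The function $\tilde\phi$ is convex and has the same minimum value and minimum points as $\phi$. Moreover,
$$\|\nabla\tilde\phi(x)-\nabla\tilde\phi(y)\|\le\min\{2,\|x-y\|/r\}\le2r^{-\nu}\|x-y\|^\nu .$$

Answer $x_t$ with the germ of $\frac12r^\nu\tilde f_t$. This is allowed because the construction works for arbitrary queries. By (4.13) these are the germs of $\frac12r^\nu\tilde f$, which belongs to the class. The error is at least
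$$\tfrac12r^\nu(\varepsilon-r/2)\ge\frac{\varepsilon^{1+\nu}}{16(N+1)}.$$
It remains to insert $\varepsilon=c\,n^{-1/2}(\rho-\eta/2)^{N/n}$ and to use
$$N+1\le Cn\Big(\frac{\rho-\eta/2}{\rho-\eta}\Big)^{N/n}.\qquad\square$$

**Theorem 4.** *Let $G\subset\mathbf R^n$ be any convex body. Consider the minimization over $G$ of continuous convex functions with $\max_Gf-\min_Gf\le1$. For $n\ge n_0$ and $N\ge1$, the least error of a deterministic $N$-step algorithm lies between*
$$c\,n^{-3/2}(\rho-\eta)^{N/n}\qquad\text{and}\qquad2n^2\rho_n^{N/n}.$$

*Proof.* After an affine map we have $B^n\subset G\subset nB^n$. Dividing the functions (4.12) by $2n$ gives the lower bound.

For the upper bound, play the cutting game on $G$ with the directions of the subgradients as answers, stopping if a subgradient is zero. The player may name interior points of the current set only, since any other point lets the opponent keep the whole set. By Lemma 1 the player can ensure $\operatorname{vol}K_N\le2n^{2n}\rho_n^N\operatorname{vol}G$.

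Let $x^*$ be a minimum point and let $2n^2\rho_n^{N/n}<\alpha\le1$. If there is no such $\alpha$, the bound is trivial. The set $x^*+\alpha(G-x^*)$ has larger volume than $K_N$, so one of its points $z$ was cut off in some step $t$. Then $f(x_t)\le f(z)\le f^*+\alpha$, and it suffices to return the best queried point. □

Letting $N\to\infty$ in Theorem 4 shows that $\rho_n\to\rho$. Let $\alpha_n:=\limsup_{N\to\infty}\varepsilon_n(N)^{n/N}$ be the optimal rate with full local information. Theorems 1 and 2 show that $\alpha_n\to\rho$ as well. The one-dimensional algorithm of [19] gives $\alpha_1\le9^{-1/3}<1/2=\rho_1$, whereas we have proved that
$$\lim_{n\to\infty}\alpha_n/\rho_n=1 .$$

Finally we note two limitations. The dimension $n_0(\eta)$ supplied by the proof is very large, so a useful acceleration in small dimensions is not excluded. Also, the worst function is adapted to the actual queries, so the proof does not cover randomized algorithms.
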